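# NONSMOOTH CONCAVE ECONOMIES WITH INFINITELY MANY GOODS: GENERIC FINITENESS OF EQUILIBRIA UNDER FAST DISCOUNTING, AND A COUNTEREXAMPLE UNDER SLOW DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchange economies on $\ell^\infty$ with finitely many consumers. Utilities are concave, monotone (strictly so at date 0) and continuous on bounded sets for the product topology. No differentiability or second order condition is imposed. Let $\beta_t$ bound the effect on utility of consumption at date $t$. If $\sum\sqrt{\beta_t}<\infty$, the equilibrium prices are finite in number for all interior endowments outside a shy set. For every $s<3/2$, this conclusion fails in some two-consumer economy with $\beta_t=O(t^{-s})$. The positive result rests on a dimension-free estimate for the solutions of perturbed convex programs.

**Key words.** stability, convex programming, competitive equilibrium, infinite horizon, prevalence

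**AMS subject classifications.** 90C31, 91B50, 49J52

## 1. Introduction

We study the solutions of a convex program in infinitely many variables when no second order condition is available, and we use the result to count competitive equilibria. Let $Q$ be a compact box in $\mathbb R^d\times\ell^1$, and let $f_1,\dots,f_k$ be convex Lipschitzian functions on $Q$. For parameters $v\in\mathbb R^d$ and $r\in\ell^\infty$, the program is

$$P(v,r)\qquad\begin{array}{ll}\text{minimize}&\sum_{i=1}^k f_i(\lambda,p)-\langle v,\lambda\rangle+\langle r,p\rangle,\\ \text{subject to}&(\lambda,p)\in Q.\end{array}$$

The optimal value is always Lipschitzian in $v$. Our concern is with the separate terms $f_i$ at a solution. In an economy, $v$ lists the utility levels, $p$ is the price system, and these terms determine what each consumer spends.

If the solution were Lipschitzian in $v$, the points $(v,\lambda,f_1,\dots,f_k)$ would form a set of locally finite $d$-dimensional measure. Theorem 2.1 says that this property holds for almost every $r$ without any second order condition, provided the sides of $Q$ decrease fast enough.

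For infinite-horizon economies with finitely many consumers and continuous, concave, monotone utilities, we obtain the following.

(i) If the weights $\beta_t$ of the successive dates have summable square roots, equilibrium prices are finite in number for generic interior endowments (Theorem 2.2). This covers geometric discounting, with kinks, perfect substitutes and nonseparable utilities all allowed.

(ii) Some condition of this kind is needed. With weights of order $t^{-s}$, $s<3/2$, two consumers with random endowments can have uncountably many equilibria with probability close to one (Theorem 2.3).

(iii) If the population shares of the consumer types are perturbed too, the equilibrium utility vectors are generically finite in number in any commodity space. Besides concavity, only a boundedness and a desirability assumption are needed (Theorem 2.4).

For weights of order $t^{-s}$, the range $3/2\le s\le2$ is left open.

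We now place these results in the literature. Debreu (1970) proved generic finiteness for finitely many goods and differentiable demand. Cornet and Vial (1986) showed that constraint regularity and a strong second order condition make the solutions of a perturbed program Lipschitzian. Regularity of this kind, or somewhat less, can replace differentiability in Debreu's theorem; see Rader (1973), Shannon (1994), Páscoa and Werlang (1999), and Bonnisseau and Rivera-Cayupi (2006).

For infinitely many goods, Kehoe and Levine (1985) and Kehoe, Levine, Mas-Colell and Zame (1989) treated smooth economies. The closest work to ours is that of Shannon (1999) and Shannon and Zame (2002); see also Riedel (2005). Shannon and Zame assume regularity of the marginal utilities and a second order condition, quadratic concavity, which excludes goods that are perfect substitutes even asymptotically. We use neither hypothesis. On the other hand, they treat more general spaces than Theorem 2.2 does, and they obtain continuity of the equilibria, which we do not claim. We know of no earlier failure of generic finiteness with complete markets, finitely many consumers and concave, product-continuous utilities.

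Our method uses the welfare weights of Negishi (1960) and the parametrization of Minty (1962). In a fixed finite dimension, Theorem 2.1 follows quickly from the latter and the coarea inequality. The difficulty is to find a bound that survives as the dimension grows. For this we attach an auxiliary weight to each $f_i$, and we compare the curvature of the value function in these weights with its curvature in $(v,r)$.

The theorems are stated and discussed in § 2 and proved in § 3.

## 2. Statement of the theorems and some comments

We write $\#A$ for cardinality, $|A|$ for Lebesgue measure and $\mathcal H^d$ for $d$-dimensional Hausdorff measure. The vector $e_t$ is the $t$th unit sequence, and $\mathbf 1=(1,\dots,1)$. Throughout, $\delta=(\delta_t)$ is a bounded sequence of positive numbers, possibly constant.

DEFINITION 1. A *$\delta$-uniform law* on $\ell^\infty$ is the law of a sequence whose coordinates are independent and uniform on intervals $[\bar r_t,\bar r_t+\delta_t]$, where $\bar r\in\ell^\infty$. On $(\ell^\infty)^I$, it is a product of $I$ such laws.

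DEFINITION 2 (Christensen (1972); Hunt, Sauer and Yorke (1992)). A Borel subset $A$ of a Banach space is *shy* if some compactly supported probability measure vanishes on every translate of $A$.

In finite dimension, the shy Borel sets are the Lebesgue null ones.

*Assumptions A.0.*

(i) $Q=[0,\Lambda]^d\times\prod_{t\ge1}[0,b_t]$, with $\Lambda>0$ and $b_t>0$;

(ii) $W=\sum_{t\ge1}\sqrt{b_t/\delta_t}$ is finite;

(iii) each $f_i$ is convex on $Q$ and Lipschitzian with constant $K$ for the $\ell^1$ norm.

By (ii), $\sum b_t<\infty$, so $Q$ is compact. Put $f=(f_1,\dots,f_k)$, fix $\rho>0$, and let

$$S(r)=\{(v,\lambda,f(\lambda,p))\mid v\in[-\rho,\rho]^d,\ (\lambda,p)\text{ solves }P(v,r)\}.$$

This is a compact subset of $\mathbb R^{2d+k}$.

THEOREM 2.1. *Assume* (A.0), *and let $\mu$ be a $\delta$-uniform law. Then $r\mapsto\mathcal H^d(S(r))$ is majorized by a $\mu$-integrable function, whose integral is bounded in terms of $d,k,K,\Lambda,\rho$ and $W$ alone.*

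We apply this to the exchange economy of Bewley (1972). There is one good at each date $t=0,1,\dots$, and there are $I$ consumers.

*Assumption A.1.* Each $u_i:\ell^\infty_+\to\mathbb R$ is concave, nondecreasing, strictly increasing in $x_0$, and continuous on bounded sets for the product topology.

The endowments $\omega=(\omega_1,\dots,\omega_I)$ range over the interior $\Omega$ of $(\ell^\infty_+)^I$. This is the union over integers $R\geq 1$ of the sets

$$\Omega_R=\{\omega\mid 1/R\le\omega_{it}\le R\text{ for all }i,t\}.$$

An *equilibrium* consists of $p\in\ell^1_+$ with $p_0=1$ and of bundles $x_i\in\ell^\infty_+$ such that $\sum x_i=\sum\omega_i$ and each $x_i$ maximizes $u_i$ subject to $\langle p,x\rangle\le\langle p,\omega_i\rangle$. We denote by $E(\omega)$ the set of equilibrium prices. A price determines the utility levels, and it determines the allocation if the utilities are strictly concave.

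The weight of date $t$ is

$$\beta_t(R)=\max_i\ \sup\{u_i(x)-u_i(x-x_te_t)\mid x\in[0,R]^{\mathbb N}\}.$$

*Assumption A.2.* For every $R$, $\ \sum_t\sqrt{\beta_t(R)}<\infty$.

THEOREM 2.2. *Assume* (A.1) *and* (A.2).

(i) *Let $\sum_t\sqrt{\beta_t(R)/\delta_t}<\infty$ for every $R$, as is the case for constant $\delta$. Then, for every $\delta$-uniform law $\mu$ and every $R$,*

$$\int_{\Omega_R}\#E(\omega)\,d\mu(\omega)<\infty .$$

(ii) *The set of $\omega\in\Omega$ for which $E(\omega)$ is infinite is shy.*

*Remark 1.* Both assumptions hold for

$$u(x)=\min_{\gamma\in\Gamma}\ (1-\gamma)\sum_t\gamma^t\varphi(x_t),$$

where $\Gamma\subset(0,1)$ is compact and $\varphi$ is continuous, concave and strictly increasing on $[0,\infty)$. They also hold for $x_0+\sum_t\gamma^t\varphi_t(x_t,x_{t+1})$, where $0<\gamma<1$ and the $\varphi_t$ are continuous, concave, nondecreasing and uniformly bounded on bounded sets. Linear and Leontief pieces are allowed.

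Assumption (A.2) cannot be weakened to the summability of the $\beta_t$.

THEOREM 2.3. *Let $s<3/2$ and $\eta\in(0,1)$. There are two utility functions satisfying* (A.1), *with $\beta_t(R)\le Ct^{-s}$ for all $t\ge1$ and all $R$, such that:*

(i) *for some $\delta$-uniform law on $\Omega$ with constant $\delta$, the set $E(\omega)$ is uncountable with probability at least $1-\eta$;*

(ii) *the set of $\omega\in\Omega$ for which $E(\omega)$ is infinite is not shy.*

*Remark 2.* The equilibria constructed give pairwise different utilities to the first consumer, so the indeterminacy is real. The underlying fact is that a bounded vector in high dimension is nearly orthogonal to most elements of an orthonormal basis. For a related failure of almost everywhere differentiability in Hilbert space, see Matoušek and Matoušková (1999).

Finally, let the commodity space be any real vector space. Type $i$ has a concave utility $u_i$ on a convex set $X_i$. Fix vectors $\omega_1,\dots,\omega_I$ and $e$. In the economy with parameter $(n,m)\in(0,\infty)^I\times\mathbb R^I$, type $i$ has mass $n_i$ and endowment $\omega_i+m_ie$.

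An allocation $(x_i)\in\prod X_i$ is *feasible* if $\sum n_i(x_i-\omega_i-m_ie)=0$. It is an equilibrium allocation if, for some linear form $p$ with $p(e)=1$, each $x_i$ maximizes $u_i$ on $X_i$ subject to $p(x)\le p(\omega_i)+m_i$. Let $D$ be a compact set of parameters.

*Assumption A.3.* There is $c>0$ such that, whenever $(x_i)$ is feasible for some parameter in $D$, one has, for all $i$,

$$|u_i(x_i)|\le1/c,\qquad x_i+e\in X_i,\qquad u_i(x_i+e)\ge u_i(x_i)+c.$$

THEOREM 2.4. *Assume* (A.3). *For almost every $(n,m)\in D$, the equilibrium utility vectors $(u_i(x_i))$ are finite in number.*

*Remark 3.* By compactness, (A.1) implies (A.3) with $e=e_0$. Thus the indeterminacy in Theorem 2.3 resists perturbations of the endowments, but disappears when the population is perturbed as well.

## 3. Proofs

We shall use the area inequality (Federer (1969), 2.10.11). If $S$ is a compact subset of a Euclidean space and $T:S\to\mathbb R^d$ is Lipschitzian with constant $L$, then

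$$\int_{\mathbb R^d}\#T^{-1}(m)\,dm\le L^d\,\mathcal H^d(S).\tag{3.1}$$

For a finite convex function $G$ on a Euclidean space, let $J_G=(\mathrm{Id}+\partial G)^{-1}$ be its proximal mapping. It is defined everywhere, and $\zeta\mapsto(J_G\zeta,\ \zeta-J_G\zeta)$ is Lipschitzian with constant 1 (Minty (1962)). For an open set $O$, put

$$V(G,O)=|J_G^{-1}(O)|.$$

This is the volume that appears in the Steiner formula for convex functions; see Colesanti and Hug (2000).

LEMMA 3.1. (a) *If $G$ has a Lipschitzian gradient on $O$, then $V(G,O)=\int_O\det(\mathrm{Id}+D^2G)$.*

(b) *If finite convex functions $G_N$ converge locally uniformly to $G$, then $V(G,O)\le\liminf V(G_N,O)$.*

*Proof.* Part (a) is the change of variables formula for the injective Lipschitzian mapping $\mathrm{Id}+\nabla G$. For (b), $J_{G_N}\zeta$ minimizes the strongly convex function $G_N+\frac12|\cdot-\zeta|^2$, so it converges to $J_G\zeta$. Each point of $J_G^{-1}(O)$ therefore lies in $J_{G_N}^{-1}(O)$ for large $N$, and Fatou's lemma applies. ∎

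The next lemma is the central estimate. Its constant involves neither the dimension $h$ nor the regularization parameter $\kappa$.

LEMMA 3.2. *Let $Y\subset\mathbb R^h$ be compact and convex. Let $g:Y\to\mathbb R^k$ have convex components and Euclidean Lipschitz constant $M$. For $\kappa>0$, put*

$$F(a,n)=\max_{y\in Y}\Big\{\langle a,y\rangle-\langle n,g(y)\rangle-\frac\kappa2|y|^2\Big\}.$$

*Then $F$ has a Lipschitzian gradient on $\mathbb R^h\times(0,\infty)^k$, with $\nabla_aF\in Y$. At almost every point of this set, each principal submatrix $H'$ of order $j$ of $D^2F$ satisfies*

$$\det(\mathrm{Id}+H')\le(1+M^2)^j\det(\mathrm{Id}+D^2_{aa}F).$$

*Proof.* For positive $n$ the maximand is strongly concave. Hence the maximizer $y$ is unique, and $\nabla F=(y,-g(y))$. We compare two solutions directly, as Cornet and Vial do. Adding their quadratic growth inequalities gives

$$\kappa|y-y'|^2\le\langle a-a',y-y'\rangle-\langle n-n',g(y)-g(y')\rangle\le(|a-a'|+M|n-n'|)\,|y-y'|.$$

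So $\nabla F$ is Lipschitzian. Since $F$ is convex, $H=D^2F$ exists almost everywhere and is symmetric and positive semidefinite.

Let $\Pi$ be the orthogonal projection onto the $a$-coordinates. Every increment $\zeta$ of $\nabla F$ satisfies $|\zeta|^2\le(1+M^2)|\Pi\zeta|^2$. The same then holds for every $\zeta$ in the range of $H$, which is also the range of $H^{1/2}$. Therefore

$$H\preceq(1+M^2)\,H^{1/2}\Pi H^{1/2}.$$

The matrix $H^{1/2}\Pi H^{1/2}$ has the same eigenvalues as $\Pi H\Pi$. List eigenvalues in decreasing order. By the minimax principle, the $l$th eigenvalue of $H'$ is at most that of $H$, and hence at most $1+M^2$ times that of $\Pi H\Pi$. Adding 1 to each eigenvalue and multiplying over $l\le j$ gives the inequality. ∎

*Proof of Theorem 2.1.* For $(v,n)\in\mathbb R^{d+k}$, define the convex function

$$F_r(v,n)=\max_{(\lambda,p)\in Q}\{\langle v,\lambda\rangle-\langle r,p\rangle-\langle n,f(\lambda,p)\rangle\}.$$

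Thus $-F_r(v,\mathbf 1)$ is the value of $P(v,r)$. For $0<\varepsilon<1$, let

$$O_\varepsilon=(-\rho-1,\rho+1)^d\times(1-\varepsilon,1+\varepsilon)^k.$$

With $M=K\sqrt{k(d+W)}$, we claim that

$$\int V(F_r,O_\varepsilon)\,d\mu(r)\le(1+M^2)^{d+k}(2\rho+2+\Lambda)^d\,e^W(2\varepsilon)^k.\tag{3.2}$$

The integrand is measurable, because $J_{F_r}\zeta$ is jointly continuous in $(r,\zeta)$ when the box carrying $\mu$ has the product topology.

Put $w_t=\sqrt{b_t/\delta_t}$. Fix $N$, restrict $Q$ by setting $p_t=0$ for $t>N$, and use the coordinates

$$y=\big(\lambda,(p_t/\sqrt{w_t})_{t\le N}\big),\qquad a=\big(v,(-\sqrt{w_t}\,r_t)_{t\le N}\big).$$

Then $\langle a,y\rangle=\langle v,\lambda\rangle-\langle r,p\rangle$. By the Cauchy–Schwarz inequality, $f$ has Lipschitz constant $M$ as a function of $y$.

The variable $y$ ranges over a box $Y$ with sides $\Lambda$ and $b_t/\sqrt{w_t}$. Under $\mu$, the last $N$ coordinates of $a$ are uniform on a box $A'$ with sides $\delta_t\sqrt{w_t}$. The ratio of the corresponding sides is $w_t$. So $A=(-\rho-1,\rho+1)^d\times A'$ satisfies

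$$\frac{|A+Y|}{|A'|}=(2\rho+2+\Lambda)^d\prod_{t\le N}(1+w_t)\le(2\rho+2+\Lambda)^de^W.$$

Let $F^N$ be the function of Lemma 3.2 for these data, with $\kappa$ so small that $\kappa|y|^2\le1/N$ on $Y$. Write $F^N_r$ for $F^N$ as a function of $(v,n)$. For fixed positive $n$, the mapping $a\mapsto a+\nabla_aF^N$ is injective and sends $A$ into $A+Y$. Hence

$$\int_A\det(\mathrm{Id}+D^2_{aa}F^N)\,da\le|A+Y|.$$

Lemma 3.1(a), Fubini's theorem and Lemma 3.2, applied to the coordinates $(v,n)$, now give

$$\int V(F^N_r,O_\varepsilon)\,d\mu(r)\le(1+M^2)^{d+k}(2\varepsilon)^k\,\frac{|A+Y|}{|A'|}.$$

Since $\sum_{t>N}b_t\to0$, the functions $F^N_r$ converge locally uniformly to $F_r$ for every $r$. Lemma 3.1(b) and Fatou's lemma yield (3.2).

If $(v,\lambda,z)\in S(r)$, then $(\lambda,-z)\in\partial F_r(v,\mathbf 1)$. So $\zeta=(v+\lambda,\mathbf 1-z)$ satisfies $J_{F_r}\zeta=(v,\mathbf 1)$. Let $Z$ be the bounded set of these points $\zeta$. By Minty's theorem, $S(r)$ is the image of $Z$ under a mapping with Lipschitz constant 1.

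Choose a maximal family of points of $Z$ at mutual distances at least $2\varepsilon$. The open balls of radius $\varepsilon$ about them are disjoint, and $J_{F_r}$ maps them into $O_\varepsilon$. Their number is therefore at most $C\varepsilon^{-d-k}V(F_r,O_\varepsilon)$. The balls of radius $2\varepsilon$ cover $Z$. Taking $\varepsilon=1/j$, we obtain

$$\mathcal H^d(S(r))\le C'\liminf_{j\to\infty}\ j^k\,V(F_r,O_{1/j}),$$

where $C$ and $C'$ depend only on $d$ and $k$. By (3.2) and Fatou's lemma, the right side is the required majorant. ∎

LEMMA 3.3. *Let $u$ be concave on a convex set $X$, and let $p$ be a linear form with $p(e)=1$. Suppose that $x^*$ maximizes $u$ on $X$ subject to $p(x)\le w$, that $x^*+e\in X$, and that $u(x^*+e)\ge u(x^*)+c$ with $c>0$. Then $p(x^*)=w$, and there is $\lambda\in[0,1/c]$ such that*

$$\lambda\,(u(x)-u(x^*))\le p(x)-w\qquad\text{for all }x\in X.$$

*Proof.* Suppose that $u(x)\ge u(x^*)$ and $p(x)<w$. A small move from $x$ toward $x^*+e$ then gives an affordable point better than $x^*$, which is impossible. So $p(x^*)=w$, and $x^*$ minimizes $p$ subject to $u\ge u(x^*)$. This program has the Slater point $x^*+e$, hence a multiplier $\lambda\ge0$. Taking $x=x^*+e$ gives $\lambda c\le1$. ∎

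*Proof of Theorem 2.2.* Fix $R$ and let $X=[0,IR]^{\mathbb N}$. This set is compact for the product topology and contains every equilibrium bundle for $\omega\in\Omega_R$. By (A.1), there are $\rho,\Lambda>0$ such that $|u_i(x)|\le\rho$ and $u_i(x+e_0)-u_i(x)\ge1/\Lambda$ on $X$.

By Lemma 3.3, an equilibrium with utility levels $v_i$ has multipliers $\lambda_i\in[0,\Lambda]$ such that

$$\langle p,x_i-\omega_i\rangle=0,\qquad\lambda_i(u_i(x)-v_i)\le\langle p,x-\omega_i\rangle\quad\text{for all }x\in\ell^\infty_+.\tag{3.3}$$

Conversely, (3.3) and market clearing imply equilibrium, since the choice $x=0$ shows that $\lambda_i>0$.

At each date some consumer has $x_{it}\ge1/R$. Taking $x=x_i-x_{it}e_t$ in (3.3) gives

$$p_t\le b_t:=R\Lambda\beta_t(IR)+4^{-t}\delta_t\qquad(t\ge1),$$

and these numbers satisfy (A.0)(ii).

Since $\sum b_t<\infty$, the tuples $(\omega,p,x,\lambda)$ satisfying (3.3) and market clearing, with $\omega\in\Omega_R$, form a compact metrizable set in the product topology. The set where $\#E(\omega)\ge j$ is thus a countable union of compact sets. Consequently $\#E$ is Borel for the product topology, and also for the norm topology.

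(i) Fix the coordinates $\omega_{it}\in[1/R,R]$ with $i<I$ and $t\ge1$. Write $r=(\omega_{It})_{t\ge1}$ and $m=(\omega_{10},\dots,\omega_{I0})$. With $d=k=I$ and $p_0=1$, define on $Q$

$$\sigma_i(\lambda,p)=\max_{x\in X}\{\lambda_iu_i(x)-\langle p,x\rangle\},$$

$$f_i=\sigma_i+\sum_{t\ge1}p_t\omega_{it}\quad(i<I),\qquad f_I=\sigma_I.$$

These functions satisfy (A.0)(iii) with a constant independent of the fixed coordinates.

Consider an equilibrium with utility vector $v$. Inserting its bundles into the maxima $\sigma_i$ shows that the objective of $P(v,r)$ is at least $-\sum m_i$ throughout $Q$. By (3.3), equality holds at the equilibrium pair $(\lambda,p)$, which therefore solves $P(v,r)$. Moreover,

$$m_i=\lambda_iv_i-f_i(\lambda,p)\quad(i<I),\qquad\sum_im_i=F_r(v,\mathbf 1).$$

These formulas express $m$ as the image of a point of $S(r)$ under a mapping $T_r:S(r)\to\mathbb R^I$. Its Lipschitz constant depends only on $I$, $\rho$ and $\Lambda$.

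The number of equilibrium utility vectors is thus at most $\#T_r^{-1}(m)$. We integrate first in $m$, whose density is bounded, using (3.1). We then integrate in $r$, using Theorem 2.1, and finally in the fixed coordinates. This gives a $\mu$-integrable majorant on $\Omega_R$ for the number of equilibrium utility vectors.

It remains to show that, almost surely, each such vector comes from a single price. Fix $t$ and append the functions $p_t$ and $-p_t$ to the list of the $f_i$. This does not change $P(v,r)$. The same argument shows that $p_t$ takes finitely many values on $E(\omega)$ for almost every $\omega\in\Omega_R$. Outside a single null set, this holds for all $t$.

Now let $(p,x,\lambda)$ and $(p',x',\lambda')$ be equilibria with the same $v$. By (3.3), $\langle p',x_i-\omega_i\rangle\ge0$ for all $i$. These numbers sum to zero, so they all vanish, and $(p',x,\lambda')$ satisfies (3.3). For fixed $x$, the conditions (3.3) are linear in $(\lambda,p)$. Hence the segment $[p,p']$ lies in $E(\omega)$. Outside the null set, this forces $p=p'$.

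(ii) The countably many summable sequences $(\sqrt{\beta_t(R)})_t$ are dominated, up to constant factors, by a single summable sequence. We can therefore choose $\delta_t\to0$ satisfying the hypothesis of (i). The $\delta$-uniform law on $(\prod_t[0,\delta_t])^I$ has norm-compact support, and all its translates are $\delta$-uniform. By (i), each translate vanishes on $\{\omega\in\Omega\mid\#E(\omega)=\infty\}$. ∎

We next construct the economy of Theorem 2.3. Increasing $s$ if necessary, we write $s=3/2-4a$ with $0<a\le1/80$.

*The goods.* For $N=1,2,4,\dots$, the dates $N\le t<2N$ form *block $N$*, on which we put $c_t=N^{-s}$. To a bundle $x$ we associate

$$\xi_t=\min(x_t,8)-4\in[-4,4]\quad(t\ge1),\qquad\theta=(\xi_1,\dots,\xi_5),\qquad\|\xi\|^2=\sum_{t\ge1}c_t\xi_t^2.$$

Let $\mathcal N=\{N_1,N_1^2,N_1^4,\dots\}$, where $N_1$ is a large power of 32. Constants denoted by $C$ below do not depend on $N_1$. For $N\in\mathcal N$, suppressing the index $N$, put

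$$B=N^{4a-1/2},\qquad\varepsilon=N^{a-1/2},\qquad\tau=N^{3a-1/2},\qquad\gamma=N^{a+1/5}.$$

Then $B$ is the sum of the $c_t$ over block $N$, and

$$\sqrt B\,\gamma\le N^{-a},\qquad B\varepsilon/\tau^2=N^{-a},\qquad B/\tau=N^a.\tag{3.4}$$

Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix of order $N$, regarded as orthogonal vectors with entries $\pm1$ on block $N$ and zero elsewhere. Put $y_j(\xi)=\langle h_j,\xi\rangle/N$. Then

$$\sum_jy_j(\xi)^2=\frac1N\sum_{N\le t<2N}\xi_t^2.\tag{3.5}$$

Divide $[-1,1]^5$ into $N$ equal cubes, called *cells*, and index them by $j$. The *core* of a cell is the concentric closed cube whose side is shorter by $2/\gamma$. Choose smooth functions $\chi_j:\mathbb R^5\to[0,1]$, with compact support in the interior of cell $j$ and equal to 1 on its core, such that $|\nabla\chi_j|\le C\gamma$ and $|D^2\chi_j|\le C\gamma^2$. Through these functions, the first five goods will select the direction $h_j$ in which the consumers trade in block $N$.

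*The utilities.* Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(y)=\min(y/\varepsilon,4)$ for $y\ge0$. For $v\ge0$, define

$$G_0(\xi)=\tfrac12\|\xi\|^2-10\sum_tc_t\xi_t,$$

$$G_1(\xi,v)=G_0(\xi)+v+\tfrac12v^2-C_0+\sum_{N\in\mathcal N}B\sum_j\chi_j(\theta)\,\psi\big(y_j(\xi)-1-\varepsilon\sin(v/\tau)\big),$$

$$G_2(\xi)=G_0(\xi)+\sum_{N\in\mathcal N}B\sum_j\chi_j(\theta)\,\psi\big(y_j(\xi)+1\big).$$

The constant $C_0$ is chosen so that $G_1(\xi,0)\le0$ for all $\xi$. Let $u_1(x)$ be the solution $v\ge0$ of $G_1(\xi,v)=x_0$, and let $u_2(x)=x_0-G_2(\xi)$.

LEMMA 3.4. *For large $N_1$, the functions $G_1$ and $G_2$ are convex, and*

$$c_t\le-\partial G_i/\partial\xi_t\le19c_t,\qquad\partial G_1/\partial v\ge\tfrac12.\tag{3.6}$$

*The utilities are well defined, satisfy* (A.1), *and have $\beta_t(R)\le Ct^{-s}$ for $t\ge1$.*

*Proof.* Let $T_N$ be the term of index $N$ in $G_1$. On the relevant range, $0\le\psi\le24$, $|\psi'|\le4$ and $\psi''\ge0$ almost everywhere. The supports of the $\chi_j$ are disjoint. Along a segment with direction $(\dot\xi,\dot v)$, the function $T_N$ has a Lipschitzian derivative, and almost everywhere

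$$\ddot T_N\ge-CB\Big[\gamma^2|\dot\theta|^2+\gamma|\dot\theta|\Big(\max_j|y_j(\dot\xi)|+\frac\varepsilon\tau|\dot v|\Big)+\frac\varepsilon{\tau^2}\dot v^2\Big].$$

We have $|\dot\theta|\le C\|\dot\xi\|$, and $\sqrt B\,|y_j(\dot\xi)|\le\|\dot\xi\|$ by (3.5). So (3.4) gives

$$\ddot T_N\ge-CN^{-a}(\|\dot\xi\|^2+\dot v^2).$$

For large $N_1$, the sum of these defects is absorbed by $\frac12\|\xi\|^2+\frac12v^2$. Thus $G_1$ is convex.

The derivatives of $T_N$ in $\theta$ and $v$ are at most $CN^{-a}$ in absolute value. Its derivative in a coordinate $t$ of block $N$ is at most $4c_t$ in absolute value. The series can therefore be differentiated termwise along segments, and (3.6) follows. The same estimates apply to $G_2$.

By (3.6), $u_1$ is well defined, and both utilities are monotone, strictly so in $x_0$. They satisfy

$$|u_i(x)-u_i(x')|\le2|x_0-x_0'|+38\sum_tc_t|\xi_t-\xi_t'|.$$

This gives the continuity and the bound on $\beta_t$. Finally, each $\xi_t$ is concave in $x$, and $G_i$ is convex and nonincreasing in $\xi$. Hence $u_2$ is concave. For the same reason the set $\{(x,v)\mid v\ge0,\ G_1(\xi,v)\le x_0\}$ is convex, so $u_1$ is concave. ∎

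*The endowments.* Let $m_0=40\sum c_t$. We consider the box of endowments

$$\omega_{i0}\in[m_0,m_0+2],\qquad\omega_{it}=4+\alpha_{it},\quad|\alpha_{it}|\le1\quad(t\ge1).\tag{3.7}$$

Put $\bar\alpha=(\alpha_1+\alpha_2)/2$, and let $\bar\theta$ consist of its first five coordinates. We call $\omega$ *aligned* if, for every $N\in\mathcal N$, the point $\bar\theta$ lies in the core of a cell $j=j(N)$ for which

$$|y_j(\alpha_1)|\le\varepsilon\qquad\text{and}\qquad|y_j(\alpha_2)|\le\varepsilon.$$

LEMMA 3.5. *Let $N_1$ be large. Whatever the endowments in* (3.7) *at dates $t>5$, the points $\bar\theta\in[-1,1]^5$ for which $\omega$ is not aligned form a set of measure at most $\eta$.*

*Proof.* By (3.5), at most $2\varepsilon^{-2}=2N^{1-2a}$ cells violate one of the two inequalities. The cores miss a fraction at most $5N^{-a}$ of the cube. The measure in question is therefore at most $32\sum_{\mathcal N}7N^{-a}$, which tends to 0 as $N_1\to\infty$. ∎

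LEMMA 3.6. *If $N_1$ is large and $\omega$ is aligned, there are uncountably many equilibrium values of $u_1$.*

*Proof.* We first find a supporting price for each level $v\ge0$. For $N\in\mathcal N$ and $j=j(N)$, put

$$S=\sin(v/\tau),\qquad z=\frac{1+\varepsilon S/2}{1+\varepsilon},\qquad\bar y=y_j(\bar\alpha),\qquad y^1=\bar y+z,\qquad y^2=\bar y-z.$$

We have $0<z<1$, $|z-1|\le3\varepsilon/2$ and $|\bar y|\le\varepsilon$. So $y^1-1-\varepsilon S$ and $y^2+1$ lie in $(-4\varepsilon,4\varepsilon)$, where $\psi'(y)=y/\varepsilon$. Substitution gives

$$y^1+\psi'(y^1-1-\varepsilon S)=y^2+\psi'(y^2+1)=(1+1/\varepsilon)\bar y-S/2=:q.\tag{3.8}$$

Define

$$\xi^1=\bar\alpha+\sum_{\mathcal N}z\,h_{j(N)},\qquad\xi^2=\bar\alpha-\sum_{\mathcal N}z\,h_{j(N)}.$$

Their coordinates lie in $[-2,2]$, and their sum is $\alpha_1+\alpha_2$. Both begin with $\bar\theta$, where $\chi_{j(N)}=1$ and every $\nabla\chi_j$ vanishes. By (3.8), we may therefore set

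$$p_t=-\frac{\partial G_1}{\partial\xi_t}(\xi^1,v)=-\frac{\partial G_2}{\partial\xi_t}(\xi^2)\quad(t\ge1),\qquad p_0=1.$$

Let

$$\Delta(v)=\sum_{t\ge1}p_t(\xi^1_t-\alpha_{1t}),\qquad\Phi(v)=G_1(\xi^1,v)+\Delta(v)-\omega_{10}.$$

By (3.6), $|\Delta|\le38\sum c_t<m_0$. Hence $\Phi(0)<0$, and $\Phi(v)\to\infty$ as $v\to\infty$.

Every zero $v$ of $\Phi$ gives an equilibrium. Indeed, put

$$x_{it}=4+\xi^i_t\quad(t\ge1),\qquad x_{10}=\omega_{10}-\Delta,\qquad x_{20}=\omega_{20}+\Delta.$$

These bundles are nonnegative, clear the markets and exhaust both budgets. Also $u_1(x_1)=v$. If $u_1(x)>v$, then convexity and the inequality $\xi_t\le x_t-4$ give

$$x_0>G_1(\xi,v)\ge x_{10}-\sum_{t\ge1}p_t(x_t-x_{1t}),$$

so $x$ is not affordable. The argument for the second consumer is the same.

We now compute $\Phi$. The terms with the factor 10 cancel up to a constant. In block $N$, only the coordinate $y_{j(N)}$ varies with $v$. Hence

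$$\Phi(v)=\text{const}+v+\tfrac12v^2+\sum_{N\in\mathcal N}B\,g_N(\sin(v/\tau)),$$

where

$$g_N(S)=\tfrac12(y^1)^2+\psi(y^1-1-\varepsilon S)-q\,(y^1-y_j(\alpha_1)).$$

The $g_N$ are uniformly bounded, so $\Phi$ is continuous. By (3.8),

$$g_N'(S)=\tfrac12(y^1-y_j(\alpha_1))-\varepsilon\psi'(y^1-1-\varepsilon S).$$

This differs from $1/2$ by at most $6\varepsilon$. For large $N_1$, then, $1/4\le g_N'\le1$ on $[-1,1]$.

We claim that $\Phi$ has the following property.

(∗) Every neighborhood of a point $v_0>0$ contains points $v_-<v_0<v_+$ such that $\Phi(v_-)-\Phi(v_0)$ and $\Phi(v_+)-\Phi(v_0)$ are nonzero and of the same sign.

Take a large $N\in\mathcal N$. If $\sin(v_0/\tau)\le0$, let $v_\pm$ be the nearest points on either side of $v_0$ at which $\sin(v/\tau)=1$. Otherwise take those at which it equals $-1$. Then $|v_\pm-v_0|\le2\pi\tau$. From $v_0$ to $v_\pm$, the term of index $N$ changes by at least $B/4$, in the same direction on both sides.

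By (3.4) and the sparseness of $\mathcal N$, the polynomial and the earlier terms together have Lipschitz constant $O(N^{a/2})$ near $v_0$. They change by $O(\tau N^{a/2})=O(BN^{-a/2})$. The later terms change by $O(B^2)$. Both amounts are $o(B)$, which proves (∗).

Let $Z$ be the intersection of the closures of $\{\Phi>0\}$ and $\{\Phi<0\}$. It is a closed set of positive zeros of $\Phi$. By (∗), $\Phi$ is constant on no interval, so the two closures cover $[0,\infty)$. By connectedness, $Z$ is nonempty.

Suppose that $v_0$ is isolated in $Z$. By connectedness again, $\Phi$ has a constant weak sign on a small interval on each side of $v_0$. Since $v_0\in Z$, the two signs are opposite, contrary to (∗). Thus $Z$ is a nonempty perfect set, and it is uncountable. ∎

*Proof of Theorem 2.3.* Take the uniform law on the box (3.7). The vector $\bar\theta$ has density at most 1 and is independent of the endowments at dates $t>5$. By Lemma 3.5, $\omega$ is aligned with probability at least $1-\eta$. Different equilibrium utility levels require different prices, so Lemma 3.6 gives (i).

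Let $A=\{\omega\in\Omega\mid\#E(\omega)=\infty\}$. It is Borel by the argument in the proof of Theorem 2.2, which used only the summability of the $\beta_t$. Suppose that a compactly supported probability $\nu$ vanishes on all translates of $A$. After restricting $\nu$ to a small ball, normalizing and translating, we may assume that its support lies in the ball of radius $1/2$ about 0.

Let $\bar\omega$ be the center of the box (3.7). For $\theta\in[-\frac12,\frac12]^5$, let $\iota(\theta)$ be the perturbation that adds $\theta$ to both endowments at dates $1,\dots,5$. By Lemmas 3.5 and 3.6, for each $\zeta$ in the support of $\nu$, the point $\bar\omega+\zeta+\iota(\theta)$ belongs to $A$ for a set of $\theta$ of measure at least $1-\eta$. Fubini's theorem then gives a $\theta$ with $\nu(A-\bar\omega-\iota(\theta))>0$. This contradiction proves (ii). ∎

*Proof of Theorem 2.4.* Consider an equilibrium for $(n,m)\in D$, with utility vector $v$. Let $\lambda_i\in[0,1/c]$ be given by Lemma 3.3, and put $\sigma_i=\lambda_iv_i-m_i$. Then

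$$\lambda_iu_i(x)-p(x-\omega_i)\le\sigma_i\qquad\text{for all }x\in X_i.\tag{3.9}$$

Associate with this equilibrium the vectors $a=((n_iv_i)_i,\,n)$ and $a^*=(\lambda,-\sigma)$ of $\mathbb R^{2I}$. They satisfy $\langle a^*,a\rangle=\sum n_im_i$.

Take a second equilibrium, for any parameter in $D$, and mark its data with bars. Put $x=\bar x_i$ in (3.9), multiply by $\bar n_i$ and sum. Feasibility gives

$$\langle a^*,\bar a\rangle\le\sum\bar n_i\bar m_i=\langle\bar a^*,\bar a\rangle.$$

Adding the symmetric inequality yields $\langle a^*-\bar a^*,a-\bar a\rangle\ge0$. Hence

$$|a-\bar a|^2+|a^*-\bar a^*|^2\le|(a+a^*)-(\bar a+\bar a^*)|^2.$$

By (A.3), the points $a+a^*$ form a bounded subset of $\mathbb R^{2I}$. The masses are bounded away from zero on $D$. So $v$ and $(n,m)$ are Lipschitzian functions of $a+a^*$ on this set, and they extend to its closure. By (3.1), almost every $(n,m)$ has finitely many preimages, and therefore finitely many equilibrium utility vectors. ∎
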